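# Work-Weighted FedADMM: Turning Fluctuating Local Work from a Cause of Divergence into a Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedADMM addresses system heterogeneity by letting each client decide how much local training to perform. We show that this freedom can destroy convergence. In explicit parameter ranges, switching periodically between $K$ and $2K$ local gradient steps makes the method diverge on convex quadratics, even with full participation. We then propose FedADMM-W, which converges for every sequence of local step counts, without an accuracy test or advance knowledge of the counts. It uses exact local gradients and uniformly random cohorts of $s$ out of $m$ clients. The counts must be positive, and may depend on the entire past but not on the current cohort. For $L$-smooth, $\ell$-weakly convex losses with a lower-bounded average and arbitrary data dissimilarity, the smallest squared Moreau gradient over $T$ rounds is, in expectation,

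$$O\Big(\Big(\sqrt{\ell Lm/s}+\ell m/s+L/H+L/s\Big)\,\Delta/T\Big).$$

Here $\Delta$ is an initial primal-dual gap and $H$ is any lower bound on the harmonic mean of the counts over clients and rounds. Thus, when $\ell\ll L$, uncontrolled local work reduces the bound linearly until another term dominates. We also obtain rates for convex and strongly convex losses. Apart from scalars, a participant uploads one vector and downloads two.

## I. Introduction

In Federated Learning (FL), clients save communication by taking several optimization steps between exchanges with a server [2]. The number of steps that a device completes depends on its load, battery and connection. This number differs across devices, changes over time, and may be unknown until the round ends. Such variation is called *system heterogeneity*.

Gong, Li and Freris [1] proposed FedADMM to handle system and statistical heterogeneity together. Dual variables compensate for differences in the data, and each client chooses its own number of local epochs. Their experiments show large savings with a small penalty $\rho$, and further savings from additional local work. Their theorem covers a different regime. It requires $\rho>(1+\sqrt5)L$, assumes that every local solve reaches a prescribed accuracy, and has an error floor determined by that accuracy.

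This leaves the motivating question unanswered: *can a primal-dual method accept whatever work the clients happen to do, converge exactly, and become faster when they do more?* We show that FedADMM fails this requirement, and we construct a method that meets it.

**Contributions:**

- We prove that fluctuating work can make FedADMM diverge exponentially on convex quadratics. This occurs for both local initializations studied in [1] (Theorem 1).
- We introduce FedADMM-W, which scales the primal and dual updates by the same weight, computed after the work is done. A leave-one-out construction keeps these weights exactly unbiased under uniform client sampling.
- For smooth weakly convex losses and exact local gradients, we prove convergence for all positive step counts chosen before the cohort is drawn. The rate depends on their harmonic mean. No dissimilarity bound is needed, and the local learning rate does not shrink with the amount of work (Theorem 2).
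- Under the same work model, we prove a linear rate for strongly convex losses. For convex losses with bounded dissimilarity and full participation, we prove a rate that becomes independent of $L$ as the work grows (Theorem 3).

## II. Related work

Analyses of federated ADMM and related splitting methods usually assume exact local solutions [10] or control their errors through absolute or relative tests [1], [11]–[14]. Such a test dictates how much a client must work. A fixed number of warm-started inner iterations is analyzed in [15], [16]. LT-ADMM [17] uses a fixed number $K$ of local steps, with a learning rate of order at most $1/(LK^2)$. FedVRA [18] permits variable local computation and partial participation.

FedNova [3] normalizes client updates by the work performed, and its analysis assumes bounded dissimilarity. FedLin [4] removes that assumption using learning rates inversely proportional to the step counts. With exact gradients, this scaling prevents additional steps from improving the round bound.

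ProxSkip [6] established that local steps with a learning rate of order $1/L$ accelerate communication on strongly convex problems. This was extended to partial participation by 5GCS [7] and TAMUNA [8], and to client-specific workloads by GradSkip [9]. These are the closest positive results. In each of them, the algorithm prescribes the amount of work or its distribution. To our knowledge, no previous guarantee obtains this acceleration from adversarially varying work without a dissimilarity assumption.

Several ingredients below come from earlier work. The normalization (3) is that of FedNova for a proximal solver. The leave-one-out idea goes back to the jackknife [22]. Lemma 3 follows the telescoping argument of gradient sliding [19], and the use of the Moreau envelope follows [20]. Exponential averages of iterates appear in smoothed augmented Lagrangian methods [21] and in online-to-nonconvex conversions [23]. Here they are used only in the proof. The instability in Theorem 1 is an instance of classical parametric resonance.

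## III. Algorithm

We consider the problem

$$\min_{\theta\in\mathbb R^d}\ F(\theta):=\frac1m\sum_{i=1}^m f_i(\theta).\tag{1}$$

Each round involves a cohort $S^t$ of $s$ clients. Given a smoothness constant $L$ and a penalty $\rho>0$, we write

$$p=s/m,\qquad \Lambda=2(L+\rho).$$

### A. Proposed Algorithm: FedADMM-W

Client $i$ holds a dual variable $y_i$. The server holds the model $\theta$ and the mean $\bar y=\frac1m\sum_i y_i$. A selected client starts from $\theta$ and runs gradient descent, with learning rate $\gamma=1/\Lambda$, on

$$\mathcal L_i(x)=f_i(x)+\langle y_i-\bar y,x-\theta\rangle+\frac\rho2\|x-\theta\|^2.\tag{2}$$

It may stop after any number $K_i\ge1$ of steps. If its last iterate is $w_i$, it uploads $d_i=w_i-\theta$ and $K_i$. The server computes

$$A_i=\frac{\rho}{1-(1-\gamma\rho)^{K_i}}\in[\rho,\Lambda].\tag{3}$$

When $s=m$, all clients receive the weight $h_i=m/(2\sum_jA_j)$. When $s<m$, the weights are

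$$h_i=(1-p)\,\psi(S^t\setminus\{i\})+\frac1m\sum_{j\in S^t}\psi(S^t\setminus\{j\}),\qquad 
\psi(U)=\frac{s}{2\big(\Lambda+\sum_{j\in U}A_j\big)}.\tag{4}$$

The updates are

$$\theta\leftarrow\theta+\frac1s\sum_{i\in S^t}h_iA_id_i,\qquad y_i\leftarrow y_i+\rho^2h_id_i\quad(i\in S^t).\tag{5}$$

**Algorithm 1: FedADMM-W.** Given $\theta^0$ and $y_1^0,\dots,y_m^0$, repeat for $t=0,1,\dots$:

1. The server draws $S^t$ and sends $(\theta,\bar y)$ to its members.
2. Each member runs gradient descent on (2) for as long as it can, and uploads $(d_i,K_i)$.
3. The server computes the weights, updates $\theta$ by (5), and adds $\frac{\rho^2}{m}\sum_{i\in S^t}h_id_i$ to $\bar y$.
4. Each member receives the scalar $h_i$ and updates $y_i$ by (5).

A client that stores $d_i$ can postpone step 4 until its next participation.

### B. Connections with Existing Work

With full participation and exact local solves, Algorithm 1 moves halfway along a step of classical consensus ADMM [24]. With one local step, it is a gradient method with control variates. It downloads two vectors, as SCAFFOLD [5] does, and uploads one, as FedADMM does.

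FedADMM trains on (2) with $y_i$ in place of $y_i-\bar y$. It starts from the stored local model (*warm start*), or alternatively from $\theta$ (*global start*). With full participation, server step size one, $w_i^0=\theta^0$ and $y_i^0=0$, its remaining updates reduce to

$$y_i^{t+1}=y_i^t+\rho(w_i^{t+1}-\theta^t),\qquad 
\theta^{t+1}=\frac1m\sum_i\Big(w_i^{t+1}+\frac{y_i^{t+1}}\rho\Big).\tag{6}$$

With a global start, this is also FedDyn [10] with truncated local training.

The primal and dual variables in (6) can form a weakly damped oscillator. Changing the amount of work changes their relative speeds, and well-timed changes amplify the oscillation. In (5), the factor $A_i$ converts a displacement into an approximate gradient, and the common factor $h_i$ keeps the two updates in proportion.

Sampling creates a second difficulty. The simple weight $s/(2\sum_{j\in S^t}A_j)$ is smaller in rounds that contain a slow client, so it underrepresents that client. Formula (4) removes this bias using only the cohort's reports.

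## IV. Analysis

We begin with the negative result. A sequence *diverges exponentially* if its norm is at least $ab^t$, for some $a>0$ and $b>1$, along an infinite arithmetic progression of rounds.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $L,\rho>0$, $0<\gamma\le1/(L+\rho)$ and $K\ge1$. Consider FedADMM as in (6), with exact local gradients and learning rate $\gamma$. In each case below, there is a periodic sequence $K^t\in\{K,2K\}$, shared by all clients, for which the conclusion holds.

(a) *Warm start.* Suppose that $\gamma\rho K\le c$ or $\sqrt{\rho/L}\le c(1-\gamma\rho)^K$. There are two convex $L$-smooth quadratics on $\mathbb R^2$, with strongly convex average, for which $w_1^t-\theta^t$ diverges exponentially from $\theta^0=0$. If also $\gamma\ge1/(4L)$, then $\theta^t$ diverges exponentially.

(b) *Global start.* Suppose that $\rho\le L$ and $\gamma\rho K\le c$. For the identical losses $f_i(x)=\rho x^2/2$ and $\theta^0=1$, the model $\theta^t$ diverges exponentially.

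**Remark 1:** Part (a) applies to every penalty when the learning rate is small enough. When $\rho\ll L$, it also applies to workloads that reduce the local error by a factor of order $\sqrt{\rho/L}$ in every round. These runs violate the absolute accuracy hypothesis of [1, Theorem 1], so that hypothesis does not follow from running a client-chosen number of epochs. In example (b), every constant workload converges. Occasionally doing *more* work is what causes the failure.

The guarantees for FedADMM-W use the following assumptions.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient, and $f_i+\frac\ell2\|\cdot\|^2$ is convex for some $\ell\in[0,L]$.

**Assumption 2.** $F^\star:=\inf F>-\infty$.

**Assumption 3.** Before round $t$, every client has an integer budget $K_i^t\ge1$, which is the number of steps it completes if selected. Budgets may depend arbitrarily on the losses and the past. Given the past and these budgets, $S^t$ is a uniformly random $s$-subset of $[m]$.

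Every $L$-smooth loss satisfies Assumption 1 with $\ell=L$. The algorithm learns a budget only for a selected client, and only after the work is done.

Define the harmonic mean of the budgets and the *credit* of round $t$ by

$$H_t=\Big(\frac1m\sum_{i=1}^m\frac1{K_i^t}\Big)^{-1},\qquad 
\tau_t=\frac1{\rho+L/H_t+L/s}.\tag{7}$$

**When $s=m$, the term $L/s$ is omitted here and in all bounds below.**

For $\ell>0$, we measure stationarity by the Moreau gradient

$$\mathcal G(\theta)=2\ell\Big(\theta-\arg\min_x\{F(x)+\ell\|x-\theta\|^2\}\Big).$$

The gradient of $F$ at this minimizer equals $\mathcal G(\theta)$. In particular, $\|\nabla F(\theta)\|\le(1+\frac L{2\ell})\|\mathcal G(\theta)\|$. The initial gap is

$$\Delta=F(\theta^0)-F^\star+\frac1{m\Lambda}\sum_i\|\nabla f_i(\theta^0)+y_i^0-\bar y^0\|^2.$$

Any dual initialization is allowed. The choice $y_i^0=-\nabla f_i(\theta^0)$ gives $\Delta\le2(F(\theta^0)-F^\star)$.

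**Theorem 2.** There are absolute constants $C_0,C\ge1$ such that the following holds. Let Assumptions 1–3 hold with $\ell>0$, and let $p\rho^2\ge C_0\ell(L+\rho)$. Then FedADMM-W satisfies

$$\mathbb E\sum_{t=0}^\infty\tau_t\|\mathcal G(\theta^t)\|^2\le C\Delta,\tag{8}$$

and $\nabla F(\theta^t)\to0$ almost surely.

In particular, take $\rho=C_0(\sqrt{\ell L/p}+\ell/p)$. If the harmonic mean of the $mT$ budgets in the first $T$ rounds is surely at least $H$, then

$$\mathbb E\min_{t<T}\|\mathcal G(\theta^t)\|^2
=O\left(\Big(\sqrt{\frac{\ell L}{p}}+\frac\ell p+\frac LH+\frac Ls\Big)\frac\Delta T\right).\tag{9}$$

**Theorem 3.** Let Assumptions 1 and 3 hold with $\ell=0$, and let $\theta^\star$ minimize $F$.

(a) Suppose that each $f_i$ is $\mu$-strongly convex, and take $\rho=\sqrt{\mu L/p}+2\mu/p$. Then FedADMM-W satisfies

$$\mathbb E\Big[e^{\frac{\mu}{560}\sum_{t<T}\tau_t}\|\theta^T-\theta^\star\|^2\Big]
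\le\|\theta^0-\theta^\star\|^2+\frac1{s\rho^2}\sum_i\|y_i^0-\bar y^0+\nabla f_i(\theta^\star)\|^2.$$

(b) Suppose that $s=m$, $y^0=0$, $\|\theta^0-\theta^\star\|\le R$, and $\|\nabla f_i(x)-\nabla F(x)\|\le\zeta$ for all $i,x$, where $R,\zeta>0$. Take $\rho=\zeta/R$. Let $\hat\theta$ be the average of all local models from the first $T$ rounds, weighted by their $h_i$. With $H$ the harmonic mean of the corresponding budgets,

$$F(\hat\theta)-F^\star\le\frac{10R^2}{\sum_{t<T}\tau_t}\le\frac{10}{T}\Big(\zeta R+\frac{LR^2}{H}\Big).$$

**Table I.** Rounds needed to reach accuracy $\varepsilon$ in each method's own measure. Initial gaps are omitted, and $\tilde O$ hides logarithms.

| Method | Losses | Local work | Rounds |
|---|---|---|---|
| FedADMM [1] | nonconvex, $L=O(1)$ | must meet a tolerance | $O(1/(p\varepsilon))$ |
| 5GCS [7], TAMUNA [8] | strongly convex | prescribed | $\tilde O(\sqrt{L/(p\mu)}+1/p)$ |
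| Theorem 2 | weakly convex | Assumption 3 | $O((\sqrt{\ell L/p}+\ell/p+L/H+L/s)/\varepsilon)$ |
| Theorem 3(a) | strongly convex | Assumption 3 | $\tilde O(\sqrt{L/(p\mu)}+1/p+L/(\mu H)+L/(\mu s))$ |

**Remark 2:** Neither $\rho$ nor $\gamma$ depends on the budgets. The bound (9) is also insensitive to rare stragglers. When $\rho\le L$, a fraction $\rho/L$ of all budgets can be reduced to one step without changing its order.

**Remark 3:** The term $L/s$ in (9) is dominated by the first term whenever $ms\ge L/\ell$. For $\ell=L$, (9) gives $O(L\Delta/(pT))$ for the ordinary squared gradient. This is the order obtained in [1], now without an accuracy hypothesis or an error floor. In that case the bound shows no gain from additional work.

**Remark 4:** We do not claim minimax optimality. In the settings of Theorems 2 and 3(a), accelerated rates can also be obtained through momentum, without local training [25], [26]. The bound in Theorem 3(b) cannot be obtained in that way. Linear-span methods using one gradient per client per round have worst-case error $\Omega(LR^2/T^2)$ in dimension $d\ge2T+1$, even for identical clients [27]. Our bound is smaller when $H\gg T$ and $\zeta\ll LR/T$.

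## V. Conclusion

Allowing clients to choose their local work can make FedADMM diverge. Coupling the primal and dual updates through unbiased, work-dependent weights restores exact convergence and yields rates governed by the harmonic mean of the budgets. Our results are theoretical and assume exact local gradients and uniform sampling. They do not cover stochastic local gradients or budgets that react to the current cohort.

## VI. Full proof

Throughout, $O(\cdot)$ hides only absolute constants. We often omit the round index and mark next-round quantities by $+$.

### A. Divergence of FedADMM

**Lemma 1.** Let $1<\nu\le\sqrt2$ and $\delta>0$. Let $\nu_t$ periodically equal $\nu$ for $\lceil\pi/(2\nu\delta)\rceil$ steps and then $1$ for $\lceil\pi/(2\delta)\rceil$ steps. Suppose that real sequences start at $(\xi,\lambda,\chi)=(0,1,0)$ and satisfy

$$\xi^+=\xi+\nu_t^2\delta\lambda+O(\delta^2X),\quad 
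\lambda^+=\lambda-\delta\xi+O(\delta^2X),\quad 
|\chi^+|\le\max\{|\chi|,|\lambda|\},\tag{10}$$

where $X=\max\{|\xi|,|\lambda|,|\chi|\}$. Let $\lambda_{(j)}$ be the value of $\lambda$ at the start of period $j$. If $\delta/(\nu-1)$ is below a sufficiently small absolute constant, then

$$|\lambda_{(j+1)}|\ge\tfrac{1+\nu}{2}|\lambda_{(j)}|.$$

Moreover, at the switch within period $j$, we have $|\xi|\ge|\lambda_{(j)}|$ and $X=O(|\lambda_{(j)}|)$.

*Proof:* We prove inductively that $|\xi|\le|\lambda|$ and $|\chi|\le3|\lambda|$ at the start of each period. By homogeneity, normalize the starting pair $(\xi,\lambda)$ to $(\xi_0,1)$, with $|\xi_0|\le1$.

A period has $O(1/\delta)$ steps and $X^+\le(1+O(\delta))X$, so $X=O(1)$ throughout it. Each step agrees, up to $O(\delta^2)$, with the time-$\delta$ flow of

$$\dot\xi=\nu_t^2\lambda,\qquad\dot\lambda=-\xi.$$

The total error, including the rounding of the phase lengths, is therefore $O(\delta)$. The two exact quarter-turns are

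$$(\xi_0,1)\longmapsto(\nu,-\xi_0/\nu)\longmapsto(-\xi_0/\nu,-\nu),$$

and $|\lambda|\le\sqrt3$ along them. Choose the constant so that the total error is at most $(\nu-1)/2$. Then $|\chi|\le3$ throughout, $|\xi|\ge1$ at the switch, and $|\xi|\le\frac{1+\nu}2\le|\lambda|$ at the end. ∎

**Proof of Theorem 1.** (a) Put $a=1-(1-\gamma\rho)^K$. Choose $\varphi\in(0,\pi/2)$ with $\tan^2\varphi=\rho/(La)$, and set

$$\delta=\sqrt a\sin\varphi=\sqrt{\rho/L}\cos\varphi,\qquad \nu^2=2-a.$$

Let $e_\parallel=(\cos\varphi,\sin\varphi)$ and $e_\perp=(-\sin\varphi,\cos\varphi)$. Let $J$ be the reflection that fixes $e_\parallel$ and reverses $e_\perp$. Define

$$f_1(x)=\tfrac L2x_2^2+\rho\langle e_\perp,x\rangle,\qquad f_2=f_1\circ J.$$

The Hessian of $F$ has the positive eigenvalues $L\sin^2\varphi$ and $L\cos^2\varphi$.

The state of client 2 is always the reflection of the state of client 1. Write $w=w_1$, $y=y_1/\rho+e_\perp$ and $\lambda=\langle e_\perp,w+y\rangle$. Initially $w=0$ and $\lambda=1$. By (6), $\theta$ is the projection of $w+y$ onto $e_\parallel$. Hence $\theta-y=w-\lambda e_\perp$, and the local objective is, up to a constant,

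$$\tfrac L2x_2^2+\tfrac\rho2\|x-w+\lambda e_\perp\|^2.$$

The dual update becomes $y^+=w^+-w+\lambda e_\perp$, which gives

$$\lambda^+=\lambda+\langle e_\perp,2w^+-w\rangle,\qquad 
\langle e_\parallel,\theta^+\rangle=\langle e_\parallel,2w^+-w\rangle.\tag{11}$$

Write $w=(\sqrt a\,\xi,\,-\frac\rho L\chi\cos\varphi)$. Let $\nu_t=1$ when $K^t=K$, and $\nu_t=\nu$ when $K^t=2K$. Then $1-(1-\gamma\rho)^{K^t}=\nu_t^2a$. Solving the gradient recursion in each coordinate yields

$$\xi^+=\xi+\nu_t^2\delta\lambda,\qquad \chi^+=(1-b_t)\chi+b_t\lambda,$$

where $b_t=\frac L{L+\rho}\big(1-(1-\gamma(L+\rho))^{K^t}\big)\in[0,1]$. Since $\langle e_\perp,w\rangle=-\delta\xi-\delta^2\chi$, (11) gives the remaining relation in (10).

We have $\delta^2\le\min\{\gamma\rho K,\rho/L\}$ and $\nu-1\ge(1-\gamma\rho)^K/3$. Under either hypothesis, Lemma 1 applies when $c$ is small. At the switches,

$$\|w-\theta\|\ge\delta|\xi|-\delta^2|\chi|$$

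grows exponentially.

If $\gamma\ge1/(4L)$, then $a\ge\gamma\rho$ implies $\rho/(La)\le4$. Also

$$\langle e_\parallel,w\rangle=\sqrt a\cos\varphi\,\Big(\xi-\frac{\rho}{La}\delta\chi\Big).$$

By (11), $\langle e_\parallel,\theta^+\rangle=\sqrt a\cos\varphi\,(\xi+O(\delta X))$, which also grows exponentially at the switches.

(b) All clients have the same state. Put $y=y_i/\rho$ and $b_t=\frac12(1-(1-2\gamma\rho)^{K^t})$. Local training returns $\theta-b_t(\theta+y)$, so

$$y^+=y-b_t(\theta+y),\qquad \theta^+=(1-2b_t)(\theta+y).$$

Let $b\le\gamma\rho K$ be the value of $b_t$ for $K$ steps. Relations (10) hold with $\delta=\sqrt b$, $\nu^2=2-2b$, $\lambda=\theta$, $\xi=-y/\delta$ and $\chi=0$. Lemma 1 applies when $c$ is small. ∎

For constant work in example (b), the iteration matrix has determinant $1-2b$ and trace $2-3b$, with $0<b<1/2$. Both eigenvalues lie inside the unit circle, as stated in Remark 1.

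### B. One round of FedADMM-W

Equip $(\mathbb R^d)^m$ with the inner product $\langle a,b\rangle=\frac1m\sum_i a_i^\top b_i$, and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. Let $P$ be the averaging projection and $Q=I-P$. Write

$$f(a)=\frac1m\sum_if_i(a_i),\qquad \nabla f(a)=(\nabla f_i(a_i))_i,\qquad \|a\|_A^2=\frac1m\sum_iA_i\|a_i\|^2.$$

Let $\mathbb E_t$ denote conditioning on the past and the current budgets. We call a quantity *known* if this information determines it. For every client, selected or not, define $w_i,d_i,A_i$ by its budget. These quantities are known.

Put $z=Qy$ and $\omega_i=h_i\mathbf 1_{\{i\in S^t\}}/p$. With products taken clientwise, (5) reads

$$\theta^+=\theta+P(\omega Ad),\qquad z^+=z+p\rho^2Q(\omega d).\tag{12}$$

**Lemma 2.** There is a known number $\bar h\in[\tau_t/10,\,1/(2\rho)]$ such that $\mathbb E_t\omega_i=\bar h$ for every $i$. Moreover,

$$\frac1m\sum_i\omega_iA_i\le\frac12,\qquad p\rho\,\omega_i\le\frac12.\tag{13}$$

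*Proof:* Suppose that $s<m$. Since $A_j\le\Lambda$, every $\psi(S^t\setminus\{j\})$ is at most $s/(2\sum_{k\in S^t}A_k)$. The same holds for their convex combination $h_i$. Together with $A_k\ge\rho$, this proves (13).

Condition on $i\in S^t$. The set $S^t\setminus\{i\}$ is uniform among the $(s-1)$-subsets that avoid $i$, and it has total weight $1-\frac{s-1}m$ in (4). If $s>1$, deleting a uniformly chosen other member gives a uniform $(s-1)$-subset that contains $i$. These terms have total weight $\frac{s-1}m$.

A uniform $(s-1)$-subset $U$ of $[m]$ contains $i$ with probability exactly $\frac{s-1}m$. Therefore

$$\mathbb E_t\omega_i=\mathbb E_t[h_i\mid i\in S^t]=\mathbb E_U\psi(U)=:\bar h,$$

which does not depend on $i$. By (13), $\bar h\le1/(2\rho)$.

With $\bar A=\frac1m\sum_iA_i$, Jensen's inequality gives $\bar h\ge1/(2(\bar A+\Lambda/s))$. Since $(1-\gamma\rho)^K\le(1+\gamma\rho K)^{-1}$, we have $A_i\le\rho+\Lambda/K_i$. Thus

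$$\bar A+\Lambda/s\le5\rho+2L/H_t+2L/s,$$

which proves the lower bound. For $s=m$, all claims follow from $\omega_i=1/(2\bar A)$ and the same bound on $A_i$. ∎

From now on, $\ell\le\rho/64$. This holds in Theorem 3, and in Theorem 2 when $C_0\ge64$. We use the inequality

$$f_i(b)\ge f_i(a)+\langle\nabla f_i(a),b-a\rangle-\ell\|b-a\|^2+\frac{\|\nabla f_i(b)-\nabla f_i(a)\|^2}{8L}.\tag{14}$$

To obtain it, recall that the Bregman divergence of a convex $L'$-smooth function is at least the squared gradient difference divided by $2L'$. Apply this to $f_i+\frac\ell2\|\cdot\|^2$, and use $\ell\le L$ and $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$.

**Lemma 3.** Let $\kappa=1/(56\Lambda)$. For every client, every budget and every $u\in\mathbb R^d$,

$$\begin{aligned}
&f_i(w_i)-f_i(u)+\langle z_i,w_i-u\rangle+A_i\langle d_i,\theta-u\rangle+\Big(\frac{A_i}2+\frac\rho4\Big)\|d_i\|^2\\
&\qquad+\kappa\|z_i+\nabla f_i(u)\|^2+\kappa\|z_i+\nabla f_i(w_i)\|^2\le2\ell\|\theta-u\|^2.
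\end{aligned}\tag{15}$$

*Proof:* Omit the client index. Let $x_0=\theta,\dots,x_K=w$ be the local iterates, and put $r_k=\nabla\mathcal L(x_k)$ and $q=1-\gamma\rho$. The function $\mathcal L$ is convex and $\Lambda/2$-smooth. Its gradient step is therefore nonexpansive, so $\|r_k\|$ is nonincreasing. Also, for $k<K$,

$$\mathcal L(w)\le\mathcal L(x_{k+1})\le\mathcal L(x_k)-\tfrac{3\gamma}4\|r_k\|^2.$$

Combine this with (14) and the identity

$$\langle r_k,x_k-u\rangle=\tfrac\Lambda2\big(\|x_k-u\|^2-\|x_{k+1}-u\|^2\big)+\tfrac\gamma2\|r_k\|^2.$$

With $Y_k=\|r_k\|^2+\|\nabla f(x_k)-\nabla f(u)\|^2$, we obtain

$$\mathcal L(w)-\mathcal L(u)+\tfrac\gamma4Y_k
\le\tfrac\Lambda2\big(q\|x_k-u\|^2-\|x_{k+1}-u\|^2\big)+\ell\|x_k-u\|^2.\tag{16}$$

Taking $u=w$ and using $q+2\gamma\ell\le1$ shows that $\|x_k-w\|$ is nonincreasing. Hence $\|x_k-\theta\|\le2\|d\|$. For general $u$, it follows that

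$$\ell\|x_k-u\|^2\le2\ell\|\theta-u\|^2+\tfrac\rho8\|d\|^2.$$

Next,

$$z+\nabla f(u)=r_k-(\nabla f(x_k)-\nabla f(u))-\rho(x_k-\theta),\qquad z+\nabla f(w)=r_K-\rho d.$$

Since $\gamma\rho\le1/2$, these identities give

$$\kappa\|z+\nabla f(u)\|^2+\kappa\|z+\nabla f(w)\|^2
\le\kappa(5Y_k+14\rho^2\|d\|^2)\le\tfrac\gamma4Y_k+\tfrac\rho8\|d\|^2.$$

Insert both bounds into (16), and average over $k=0,\dots,K-1$ with the weights $\gamma Aq^{K-1-k}$, which sum to one. The distance terms telescope to

$$\tfrac{A-\rho}2\|\theta-u\|^2-\tfrac A2\|w-u\|^2.$$

Expanding $\mathcal L(w)-\mathcal L(u)$ and substituting $w=\theta+d$ gives (15). ∎

For comparison points $u\in\mathbb R^d$ and $v$ with $Pv=0$, define

$$W(u,v)=\frac12\|\theta-u\|^2+\frac{\|z-v\|^2}{2p\rho^2},$$

$$D(u)=\frac14\|d\|_A^2+\kappa\|z+\nabla f(u)\|^2+\kappa\|z+\nabla f(w)\|^2.$$

The coefficients of $W$ do not depend on the budgets. This is the property that prevents resonance.

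**Lemma 4.** For known $u,v$ as above,

$$\mathbb E_tW^+(u,v)-W(u,v)\le\bar h\big[F(u)-f(w)-\langle v,d\rangle-D(u)+2\ell\|\theta-u\|^2\big].\tag{17}$$

Moreover,

$$\mathbb E_t\Big[\|\theta^+-\theta\|^2+\frac{\|z^+-z\|^2}{p\rho^2}\Big]
\le\frac{\bar h}2\big(\|d\|_A^2+\rho\|d\|^2\big)\le\bar h\|d\|_A^2.\tag{18}$$

*Proof:* By (12), (13) and Cauchy–Schwarz,

$$\|\theta^+-\theta\|^2\le\frac1{2m}\sum_i\omega_iA_i\|d_i\|^2,\qquad 
\frac{\|z^+-z\|^2}{p\rho^2}\le\frac\rho{2m}\sum_i\omega_i\|d_i\|^2.$$

Taking expectations proves (18). The left side of (17) is consequently at most

$$\bar h\big[\langle Ad,\theta-u\rangle+\langle z-v,d\rangle+\tfrac14\|d\|_A^2+\tfrac\rho4\|d\|^2\big].$$

Now average (15) over clients and use $\langle z,w-u\rangle=\langle z,d\rangle$. ∎

All expectations over finitely many rounds are finite. Indeed, local descent and strong convexity give $\|d_i\|\le2\|\nabla\mathcal L_i(\theta)\|/(\rho-\ell)$, so each iterate has a deterministic bound.

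### C. Nonconvex losses

In the nonconvex case, a fixed comparison point leaves the last term of (17) uncontrolled. We instead compare the iterates with their own running averages.

Fix a small absolute constant $\sigma\le1/4$, to be chosen below. Set

$$C_0=2\sigma^{-3},\qquad\beta=\ell/\sigma,\qquad M=p\rho^2/\beta,\qquad\alpha_t=\beta\bar h_t.$$

The hypothesis of Theorem 2 and Lemma 2 imply

$$\Lambda\le\sigma^2M,\qquad \beta\le\sigma^2\rho,\qquad \alpha_t\le\sigma^2\rho/\Lambda\le\sigma^2.\tag{19}$$

For a sequence $a_{-1},a_0,\dots$, define its running average by

$$[a]_0=a_{-1},\qquad [a]_{t+1}=(1-\alpha_t)[a]_t+\alpha_ta_t.$$

Thus $[a]_t$ is a convex combination of $a_{-1},\dots,a_{t-1}$. Let $w_t$ be the local models of round $t$, and let $z_t$ be the centered duals at its start. Set $w_{-1}=u_{-1}=\theta^0$ and $z_{-1}=z_0$. For $t\ge0$, define

$$u_t=[Pw]_t,\qquad e_t=[Qw]_t,\qquad v_t=[z]_t,\qquad g_t=\nabla f(u_t).$$

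Also define

$$B_t=[b]_t,\qquad b_r=f(w_r)+\tfrac\kappa2\|z_r+\nabla f(w_r)\|^2+\ell\|w_r-u_r\|^2,$$

$$n_t=Me_t-(z_t-v_t),\qquad N_t=\|n_t\|^2/M.$$

The next lemma shows that the averaged disagreement $e$ is small, because the duals accumulate disagreement. It also shows that $B+\langle v,e\rangle$ nearly dominates $F(u)$.

**Lemma 5.** At every round,

$$\mathbb E_tN^+\le(1-\alpha)N+\alpha\|d\|_A^2,\tag{20}$$

$$\Lambda\|e\|^2\le2\sigma^2\big(N+\|z-v\|^2/M\big),\tag{21}$$

$$B+\langle v,e\rangle\ge F(u)+\tfrac\kappa8\|g+v\|^2-112\Lambda\|e\|^2.\tag{22}$$

*Proof:* Since $Qw=Qd$ and $M\alpha=p\rho^2\bar h$, (12) gives

$$n^+=(1-\alpha)n-(z^+-\mathbb E_tz^+).$$

The last term has mean zero. By (18), its second moment is at most $M\alpha\|d\|_A^2$. This proves (20). Inequality (21) follows from $Me=n+z-v$ and (19).

For (22), let $V_t=[\|w-u_t\|^2]_t$, with $u_t$ held fixed inside the average. Among all points of $\mathbb R^d$, the point $u_t$ minimizes this average. Hence

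$$V_{t+1}\le(1-\alpha_t)V_t+\alpha_t\|w_t-u_t\|^2.$$

Since $V_0=0$, it follows that $V_t$ is at most the running average of $\|w_r-u_r\|^2$.

Apply (14) with $a=u_t$ and $b=w_r$, and average over clients and over $r$. Using $[w]_t=u_t+e_t$ and $1/(8L)\ge\kappa/2$, we obtain

$$\begin{aligned}
B_t&\ge F(u_t)+\langle g_t,e_t\rangle+\tfrac\kappa2\big[\|\nabla f(w)-g_t\|^2+\|z+\nabla f(w)\|^2\big]_t\\
&\ge F(u_t)+\langle g_t,e_t\rangle+\tfrac\kappa4\|g_t+v_t\|^2.
\end{aligned}$$

Add $\langle v,e\rangle$ and use $\langle g+v,e\rangle\ge-\frac\kappa8\|g+v\|^2-\frac2\kappa\|e\|^2$. ∎

**Proof of Theorem 2.** Let

$$F_\beta(\theta)=\min_x\{F(x)+\tfrac\beta2\|x-\theta\|^2\},$$

and let $x$ denote its minimizer at the current model. We use the potential $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1=\frac{B+\langle v,e\rangle+N/32}{\beta},\qquad 
\Phi_2=\frac{F_\beta(\theta)}{9\beta}+\frac49\|\theta-u\|^2+\frac{\|z-v\|^2}{2p\rho^2}.$$

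Write $D=D(u)$ and

$$Z=D+\kappa\|g+v\|^2+N+\beta\|\theta-u\|^2+\beta\|\theta-x\|^2.$$

*Step 1: small terms.* We have $\|d\|_A^2\le4Z$. Since $z-v=(z+g)-(g+v)$, we also have $\|z-v\|^2\le112\Lambda Z$. Now (19), (21) and $e^+=(1-\alpha)e+\alpha Qd$ give

$$\beta\|d\|^2+\alpha\|d\|_A^2+\Lambda\|e\|^2+\Lambda\|e^+\|^2=O(\sigma^2Z).$$

By Cauchy–Schwarz and $\ell=\sigma\beta$, it follows that

$$|\langle z-v,e^+\rangle|+\ell\big(\|w-u\|^2+\|\theta-u\|^2+\|\theta-x\|^2\big)=O(\sigma Z).$$

The constants hidden here and below do not depend on $\sigma$.

*Step 2: change of $\Phi_1$.* The averaging recursions give $B^+-B=\alpha(b-B)$ and

$$\langle v^+,e^+\rangle-\langle v,e\rangle=\alpha\big(\langle v,d-e\rangle+\langle z-v,e^+\rangle\big).$$

Apply (20), (22) and Step 1. Since $\frac\kappa2\|z+\nabla f(w)\|^2+\frac1{32}\|d\|_A^2\le D/2$, we obtain

$$\mathbb E_t\Phi_1^+-\Phi_1\le\bar h\Big[f(w)+\langle v,d\rangle-F(u)+\frac D2-\frac\kappa8\|g+v\|^2-\frac N{32}+O(\sigma Z)\Big].\tag{23}$$

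*Step 3: change of $\Phi_2$.* The definition of $x$ implies

$$F_\beta(\theta^+)-F_\beta(\theta)\le\tfrac\beta2\big(\|\theta^+-x\|^2-\|\theta-x\|^2\big),$$

$$F(x)\le F(u)+\tfrac\beta2\big(\|\theta-u\|^2-\|\theta-x\|^2\big).$$

First hold $u,v$ fixed. Add $8/9$ of (17) at $(u,v)$ to $1/9$ of (17) at $(x,v)$, and discard $D(x)\ge0$. The expected change of $\Phi_2$ is then at most

$$\bar h\Big[F(u)-f(w)-\langle v,d\rangle-\frac89D+\frac\beta{18}\big(\|\theta-u\|^2-\|\theta-x\|^2\big)+O(\sigma Z)\Big].\tag{24}$$

Next update $u,v$. The identity for the squared norm of a convex combination gives

$$\begin{aligned}
\|\theta^+-u^+\|^2&\le\|\theta^+-u\|^2+\alpha\|\theta^+-Pw\|^2-\alpha(1-\alpha)\|Pw-u\|^2,\\
\|z^+-v^+\|^2&\le\|z^+-v\|^2+\alpha\|z^+-z\|^2.
\end{aligned}$$

Here $1-\alpha\ge1/2$, and

$$\|\theta^+-Pw\|^2\le2\|\theta^+-\theta\|^2+2\|d\|^2,\qquad 
\|Pw-u\|^2\ge\tfrac12\|\theta-u\|^2-\|d\|^2.$$

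By (18) and Step 1, updating $u,v$ adds in expectation at most

$$\bar h\Big[-\frac\beta9\|\theta-u\|^2+O(\sigma Z)\Big].\tag{25}$$

*Step 4: summation.* Add (23)–(25). The function values and the terms $\langle v,d\rangle$ cancel. The five components of $Z$ have coefficients $-\frac7{18},-\frac18,-\frac1{32},-\frac1{18},-\frac1{18}$, respectively. For sufficiently small $\sigma$, therefore,

$$\mathbb E_t\Phi^+\le\Phi-\bar hZ/64.$$

Require also $224\sigma^2\le1/32$. Then (21) and (22) give

$$\beta\Phi\ge F(u)+\tfrac19F_\beta(\theta)\ge\tfrac{10}9F^\star.$$

At round zero,

$$\beta\Phi\le\tfrac{10}9F(\theta^0)+\tfrac\kappa2\|z_0+\nabla f(\theta^0)\|^2.$$

Telescoping and monotone convergence yield

$$\mathbb E\sum_{t\ge0}\bar h_t\,\beta^2\|\theta^t-x_t\|^2\le\beta\,\mathbb E\sum_{t\ge0}\bar h_tZ_t=O(\Delta).\tag{26}$$

It remains to pass to $\mathcal G$. The function $F+\ell\|\cdot-\theta\|^2$ is $\ell$-strongly convex, and its gradient at $x$ is $(\beta-2\ell)(\theta-x)$. Its minimizer is therefore within $(\beta-2\ell)\|\theta-x\|/\ell$ of $x$. This gives $\|\mathcal G(\theta)\|\le2\beta\|\theta-x\|$. Together with $\bar h_t\ge\tau_t/10$, (26) proves (8).

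Since $\tau_t\ge1/(\rho+2L)$, the series $\sum_t\|\mathcal G(\theta^t)\|^2$ is finite almost surely. Hence $\nabla F(\theta^t)\to0$ almost surely.

Finally, the stated choice of $\rho$ satisfies the penalty condition. The arithmetic–harmonic mean inequality gives

$$\sum_{t<T}\tau_t\ge\frac{T}{\rho+L/H+L/s},\tag{27}$$

which proves (9). ∎

### D. Convex losses

**Proof of Theorem 3.** (a) Apply (17) with $\ell=0$, $u=\theta^\star$ and $v=-\nabla f(\theta^\star)$. Strong convexity gives

$$f(w)+\langle v,d\rangle-F^\star\ge\tfrac\mu2\|w-\theta^\star\|^2\ge\tfrac\mu4\|\theta-\theta^\star\|^2-\tfrac\mu2\|d\|^2.$$

Since $\rho\ge2\mu$, the last term is absorbed by $\frac14\|d\|_A^2$. The choice of $\rho$ also gives $p\rho^2\ge\mu\Lambda/2$. Consequently,

$$\mathbb E_tW^+\le W-\bar h\Big(\frac\mu4\|\theta-\theta^\star\|^2+\kappa\|z-v\|^2\Big)
\le\Big(1-\frac{\mu\bar h}{56}\Big)W\le e^{-\mu\tau_t/560}W.$$

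Because $\tau_t$ is known, $e^{\frac\mu{560}\sum_{r<t}\tau_r}W_t$ is a supermartingale. This proves the claim.

(b) When $s=m$, there is no sampling, so (17) holds pathwise for all comparison points simultaneously. Sum it with $u=\theta^\star$ and any $v$ satisfying $Pv=0$ and $\|v\|\le\zeta$. The initial value of $W$ is at most $R^2$.

Let $\hat w$ be the $\bar h_t$-weighted average of $w_0,\dots,w_{T-1}$, so that $\hat\theta=P\hat w$. Using $\langle v,d\rangle=\langle v,w\rangle$ and convexity, and then maximizing over $v$, we get

$$f(\hat w)+\zeta\|Q\hat w\|-F^\star\le\frac{R^2}{\sum_{t<T}\bar h_t}.$$

The functions $F-f_i$ are $\zeta$-Lipschitz and sum to zero. Therefore

$$F(\hat\theta)\le\frac1m\sum_iF(\hat w_i)\le f(\hat w)+\frac\zeta m\sum_i\|\hat w_i-\hat\theta\|\le f(\hat w)+\zeta\|Q\hat w\|.$$

Lemma 2 and (27) complete the proof. ∎
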